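# The Limits of Finite Group Vector Symbolic Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector symbolic architecture (VSA) represents data by long vectors whose similarities should match those of the data. Finite group VSAs replace the bits of hyperdimensional computing (HDC) by elements of a finite group, and non-Abelian groups are known to express more similarity matrices than Abelian ones. We determine how far this approach can go. The contrast of an architecture is the largest scale at which it reproduces the similarities of every configuration of $n$ unit vectors. Compact groups achieve contrast $1$, and binary HDC achieves $\Theta(1/\log n)$. We prove that the best contrast over all finite groups, with no bound on group order or vector dimension, is $(\log\log n)^{\Theta(1)}/\log n$. We also show that finite groups approximate an extreme similarity matrix exactly when it has rank at most two or comes from a finite root system. Both results rest on a structure theorem: every irreducible character of a finite group is an average of Gram kernels of orbits with polylogarithmic metric entropy. Finally, we show that the limit disappears if binding has to preserve similarity on only one side.

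## 1 Introduction

HDC computes with long binary vectors, called *hypervectors*, using operations that are cheap and parallel [Kanerva, 2009]. Yu et al. [2022] proposed to measure such a system by the similarity matrices it can express. They showed that binary HDC misses some matrices in every dimension, and introduced *finite group VSAs* as a remedy that keeps arithmetic exact. Cyclic groups express more than bits, and the binary icosahedral group expresses a matrix that no Abelian group does. They left the further study of non-Abelian groups open.

The basic question is whether this hierarchy eventually removes the limitation it was designed to address. There is reason to expect that it does. Compact groups express every correlation matrix exactly, and finite groups have representations of arbitrarily large dimension, so no rank bound stands in the way.

We show that it does not. In the worst case, all finite groups together improve on binary HDC by only a power of $\log\log n$, whereas compact groups improve on it by a factor of $\log n$.

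Our contributions are the following.

- We prove that the optimal contrast of finite group VSAs is $(\log\log n)^{\Theta(1)}/\log n$ (Theorems 4.1 and 4.2).
- We prove a dimension-free structure theorem for all representations of all finite groups (Theorem 5.1).
- We classify the extreme similarity matrices that finite groups can approximate (Theorem 6.1). In particular, an explicit rational $6\times6$ matrix lies at positive distance from all finite group VSAs.
- We show that one symmetric group with a one-sided similarity approximates all correlation matrices, of all sizes, to any prescribed accuracy (Statement 7.1).

## 2 Related Work

**Expressivity of VSAs.** The closest work is that of Yu et al. [2022], whose model we use. Their impossibility results concern binary and unit-cycle VSAs, and hence Abelian groups. Thomas et al. [2021] and Clarkson et al. [2023] study the dimension needed for encoding and retrieval. Our limits hold for every finite group and every dimension.

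**Correlation matrices.** The contrast of binary HDC is dual to the Grothendieck constant of the complete graph, which is $\Theta(\log n)$ [Nemirovski et al., 1999; Charikar and Wirth, 2004; Alon et al., 2006]. Our hard instance is a discretized sphere, as in Alon et al. Briët et al. [2014] treat vectors of bounded rank, a restriction that finite groups do not obey. Clifford algebras realize all real correlation matrices by unitaries [Tsirelson, 1987; Dykema and Juschenko, 2011]. Dykema and Juschenko also consider the quantity we call contrast, and show that commuting unitaries realize all real correlation matrices exactly when $n\le5$. We ask what remains when the unitaries generate a finite group.

**Geometry of finite groups.** Turing [1938] and Nikolov et al. [2018] show that non-Abelian connected compact Lie groups cannot be approximated by finite groups. Those results concern approximate multiplication, while a VSA only has to reproduce similarities. Breuillard and Pisier [2017] bound the entropy of finite unitary groups in terms of their dimension. Green [2020] and Sah et al. [2021] show that every finite orbit has a narrow projection. We use the same reduction to primitive groups as Green. Our conclusion is different: we choose one orbit and control *all* of its low-dimensional projections, independently of the ambient dimension.

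## 3 Background on Group VSAs

**Binding and similarity.** A group VSA consists of a group $G$, whose product is called binding, and a real positive semidefinite kernel $\mathcal S$ on $G$. The kernel has mean zero and satisfies
$$\mathcal S(g,g)=1,\qquad \mathcal S(kg,kh)=\mathcal S(gk,hk)=\mathcal S(g,h).$$
For finite $G$, these kernels are the convex combinations of
$$\operatorname{Re}\chi(g^{-1}h)/\chi(1) \tag{1}$$
over nontrivial irreducible characters $\chi$ [Yu et al., 2022, Theorem 6.1]. Hypervectors are elements of $G^D$, and their similarity is the average over coordinates. Bundling plays no role here.

**Expressible matrices.** Let $\mathcal E_n$ be the set of $n\times n$ *correlation matrices*, that is, Gram matrices of $n$ real unit vectors. A VSA *expresses* $M$ if $M$ is a limit of similarity matrices of its hypervectors. By concatenation, it expresses the expected similarity matrix of any $n$ random group elements. Let $\mathcal F_n\subseteq\mathcal E_n$ be the closure of the set of matrices expressed by some finite group VSA.

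**Clifford VSAs.** Write $\tau$ for the normalized trace. Take Hermitian matrices $\gamma_1,\dots,\gamma_r$ with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}I$, and put $\gamma(x)=\sum_i x_i\gamma_i$. Then
$$\tau(\gamma(x)\gamma(y))=\langle x,y\rangle. \tag{2}$$
For unit vectors $x$, the matrices $\gamma(x)$ are unitary. They generate an image of $\mathrm{Pin}(r)$, the double cover of $O(r)$ in which $x$ lies over the reflection $s_x(y)=y-2\langle x,y\rangle x$. With similarity $\operatorname{Re}\tau(g^*h)$, this compact group expresses every correlation matrix of rank at most $r$. If the reflections in a set $\Phi$ of unit vectors generate a finite group, then $\pm\gamma(\Phi)$ generates a finite group VSA.

## 4 Contrast and the Limits of Finite Groups

A VSA that cannot express $M$ may still express a fainter copy of it. We measure how faint the copy has to be.

**Definition 1.** A VSA expresses $M$ at *contrast* $c$ if it expresses $(1-c)I+cM$. Let $c_{\rm fin}(n)$ be the largest $c\in[0,1]$ such that $(1-c)I+cM\in\mathcal F_n$ for all $M\in\mathcal E_n$.

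For binary HDC the corresponding number is $\Theta(1/\log n)$. For compact groups it is $1$, by (2). Our main result places all finite groups near the binary end of this range, even if an offset and a small error are allowed.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $n\ge C$, some $M\in\mathcal E_n$ has the following property. If hypervectors $v_1,\dots,v_n$ in any finite group VSA satisfy*
$$|\mathcal S(v_i,v_j)-a-cM_{ij}|\le 1/n\qquad(i\ne j)$$
*for real numbers $a$ and $c$, then*
$$c\le\frac{(\log\log n)^C}{\log n}.$$

A power of $\log\log n$ is necessary.

**Theorem 4.2.** *For all large $n$, there is a finite group VSA that expresses every $M\in\mathcal E_n$ at contrast*
$$\Omega\!\left(\frac{\log\log n}{(\log\log\log n)^2\,\log n}\right).$$

Thus $c_{\rm fin}(n)=(\log\log n)^{\Theta(1)}/\log n$. Both proofs concern Euclidean balls inside the convex hull of a group. For Theorem 4.2 we find such a ball in a tensor power of a root system. For Theorem 4.1 we must rule out much larger balls for every finite group, which is the purpose of the next section. All proofs are in the appendices.

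## 5 Thin Orbits

Hilbert spaces are finite-dimensional and complex. For a positive semidefinite operator $\rho$ with $\operatorname{tr}\rho\le1$, put $\|v\|_\rho=\langle v,\rho v\rangle^{1/2}$. Let $N(\Psi,\varepsilon)$ be the least $N$ such that, for every such $\rho$, the set $\Psi$ is covered by $N$ balls of $\|\cdot\|_\rho$-radius $\varepsilon$. This is the uniform covering number of learning theory, with $\Psi$ viewed as a class of linear functions.

**Definition 2.** A set $\Psi$ of unit vectors is *$K$-thin* if

1. $|\langle\phi,\psi\rangle|\le1-1/K$ whenever $\phi,\psi\in\Psi$ are not proportional, and
2. $\log N(\Psi,\varepsilon)\le K\log_2^K(2/\varepsilon)$ for all $0<\varepsilon\le1$.

For comparison, a high-dimensional sphere has $\log N=\Omega(\varepsilon^{-2})$.

**Theorem 5.1.** *There is an absolute constant $K$ with the following property. For every irreducible unitary representation $\pi$ of a finite group $G$ on $V$, there are a Hilbert space $V'$ and a unit vector $u\in V\otimes V'$ whose orbit $\{(\pi(g)\otimes I)u:g\in G\}$ is $K$-thin.*

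The choice of $u$ matters. The signed permutation group has a cube as one orbit, and cubes are not uniformly thin. Another orbit consists of the signed basis vectors, and this one is thin. Schur's lemma lets us compute the character from whichever orbit we prefer.

**Lemma 5.2.** *Every similarity matrix of hypervectors in a finite group VSA is a convex combination of matrices $(\operatorname{Re}\langle\psi_i,\psi_j\rangle)_{ij}$ in which $\{\psi_1,\dots,\psi_n\}$ is $K$-thin.*

The proof of Theorem 5.1 uses the classification of finite simple groups. The orbits are assembled from stabilizer states, polytabloids, and normalizers of quasisimple groups. The main difficulty is that neither the number of tensor factors nor their ranks is bounded.

## 6 Extreme Similarity Matrices and Root Systems

We now consider full contrast. Let $M$ be the Gram matrix of unit vectors $v_1,\dots,v_n$ spanning $\mathbb R^r$. It is an extreme point of $\mathcal E_n$ exactly when the matrices $v_iv_i^{\mathsf T}$ span the symmetric $r\times r$ matrices [Li and Tam, 1994].

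**Theorem 6.1.** *An extreme point $M$ of $\mathcal E_n$ belongs to $\mathcal F_n$ if and only if $r\le2$ or the reflections $s_{v_1},\dots,s_{v_n}$ generate a finite group. In the second case, $M$ is attained exactly with $D=1$.*

So for $r\ge3$ the vectors must be normalized roots of one of the systems
$$A_r,\quad B_r,\quad D_r,\quad E_6,\quad E_7,\quad E_8,\quad F_4,\quad H_3,\quad H_4.$$
The icosahedral example of Yu et al. is the case $H_4$. For each $n$, passing from Abelian groups to all finite groups therefore gains only finitely many extreme points of $\mathcal E_n$.

**Statement 6.1.** *We have $\mathcal F_n=\mathcal E_n$ if and only if $n\le5$. The Gram matrix of $e_1,e_2,e_3$ and $(3e_i+4e_j)/5$, for $1\le i<j\le3$, is not in $\mathcal F_6$.*

## 7 Bypassing the Limit with One-Sided Binding

Clifford VSAs escape Theorem 4.1 by giving up finiteness. One can instead keep the group finite and give up the axiom $\mathcal S(gk,hk)=\mathcal S(g,h)$. Binding with a key on the left is then still exact, invertible and similarity-preserving.

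**Statement 7.1.** *For every $\varepsilon>0$ there are an integer $m$ and a unit vector $u\in\mathbb R^m$ with the following property. The similarity $\mathcal S(g,h)=\langle gu,hu\rangle$ on the symmetric group $S_m$ satisfies all the axioms other than right invariance. It expresses every correlation matrix, of every size, up to entrywise error $\varepsilon$.*

The vector $u$ lists expected Gaussian order statistics. The idea that permutations of one vector can approximate a sphere appears in Matoušek and Rödl [1995].

### 7.1 Discussion

Theorem 4.1 is a worst-case statement about reproducing similarities up to an affine change of scale. It does not exclude large gains on particular matrices, or on learning tasks that tolerate nonlinear distortion. We have not optimized the constant $C$, and we do not determine the exact power of $\log\log n$.

## 8 Conclusion

Enlarging the group removes very little of the worst-case limitation of binary HDC. The obstruction is the combination of a finite alphabet with two-sided invariance, and it disappears when either requirement is dropped. This suggests one-sided architectures as a direction for VSAs that need both exact arithmetic and general similarities.

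## A Proofs of Lemmas, Statements and Theorems

This appendix derives the other results from Theorem 5.1, which is proved in Appendix B.

### Lemma 5.2: similarities are mixtures of thin Gram matrices

*Proof.* By (1) and averaging over coordinates, it suffices to treat one coordinate and one irreducible character $\chi$. Take $u$ from Theorem 5.1. By Schur's lemma,
$$\mathbb E_{k\in G}\langle gku,hku\rangle=\langle u,\mathbb E_k(k^{-1}g^{-1}hk)u\rangle=\chi(g^{-1}h)/\chi(1).$$
For group elements $g_1,\dots,g_n$, take $\psi_i=g_iku$ with $k$ uniform. ∎

### Theorem 4.1: the upper bound on contrast

*Proof.* Let $d=\lfloor\log_{100}n\rfloor$ and $R=12d^25^d$. Extend $e_1,\dots,e_d$ to a maximal $\frac12$-separated subset $X$ of the unit sphere of $\mathbb R^d$. Then $|X|\le5^d$, and $\max_{x\in X}\langle y,x\rangle\ge|y|/2$ for all $y$.

Take $R$ copies of $\sigma x$ for each $x\in X$ and $\sigma=\pm1$. For large $n$ these are at most $100^d\le n$ vectors. Pad the list arbitrarily, and let $M$ be its Gram matrix.

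Suppose that hypervectors as in the theorem exist. Lemma 5.2 gives random unit vectors $\psi(x,\sigma,i)$, always forming a $K$-thin set $\Psi$, whose expected real inner products are the given similarities. Put
$$F(x)=\frac1{2R}\sum_{\sigma=\pm1}\sum_{i=1}^R\sigma\,\psi(x,\sigma,i)\in\operatorname{conv}(\pm\Psi).$$
Comparing two copies of one vector gives $|1-a-c|\le3$. In the expansion of $\mathbb E\operatorname{Re}\langle F(x),F(y)\rangle$, the offset $a$ cancels, and at most $2R$ of the $4R^2$ terms are diagonal. Hence
$$\big|\mathbb E\operatorname{Re}\langle F(x),F(y)\rangle-c\langle x,y\rangle\big|\le3/R.$$
Define the real-linear map $\Lambda x=\sum_ix_iF(e_i)$, and put $\Delta^2=\sum_{x\in X}\|F(x)-\Lambda x\|^2$. The last estimate gives
$$\mathbb E\Delta^2\le\frac{3|X|(1+\sqrt d)^2}{R}\le\frac1d,\qquad \mathbb E\|\Lambda\|_{\rm HS}^2\ge cd-1. \tag{3}$$

Fix an outcome. Let $\lambda_1\ge\dots\ge\lambda_d$ be the singular values of $\Lambda$ for the real inner product. If $\lambda_k>0$, let $z$ be a standard Gaussian vector in the real span of the first $k$ left singular vectors. Let $P$ be the projection onto their complex span.

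Apply thinness with $\rho=P/k$, and move the centers into $\Psi$ at the cost of doubling the radius. We obtain at most $N=\exp(K\log_2^K(2d))$ unit vectors such that each $\psi\in\Psi$ satisfies $\|P(\psi-\psi')\|\le2\sqrt k/d$ for one of them, $\psi'$. The Gaussian maximal inequality gives
$$\mathbb E_z\max_{\psi\in\Psi}|\operatorname{Re}\langle z,\psi\rangle|\le\sqrt{2\log(2N)}+2=:w.$$
On the other hand,
$$\tfrac12\lambda_k|z|\le\max_{x\in X}\operatorname{Re}\langle z,\Lambda x\rangle\le\max_{\psi\in\Psi}|\operatorname{Re}\langle z,\psi\rangle|+\Delta|z|.$$
Since $\mathbb E|z|\ge\sqrt k/2$, we get $\lambda_k\le2\Delta+4w/\sqrt k$. Therefore
$$\|\Lambda\|_{\rm HS}^2\le8d\Delta^2+32w^2(1+\log d).$$
Taking expectations and using (3) gives $cd\le9+32w^2(1+\log d)=(\log d)^{O(1)}$. ∎

### Theorem 4.2: the lower bound on contrast

*Proof.* Let $k\ge2$, $t=2^k$, $r>kt^t$ and $d=r^k$. Let $\Phi\subset\mathbb R^r$ consist of the vectors $\pm e_i$ and $(\pm e_i\pm e_j)/\sqrt2$ for $i\ne j$. Let $G_0$ be the finite group generated by $\gamma(\Phi)$, and let $G$ consist of the $k$-fold tensor products of its elements. By (2), the VSA on $G$ contains an isometric copy of
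$$\Phi^{\otimes k}=\{x_1\otimes\dots\otimes x_k:x_i\in\Phi\}\subset\mathbb R^d.$$

*A ball in the convex hull.* We claim that $\operatorname{conv}\Phi^{\otimes k}$ contains the centered ball of radius $\theta=\frac12\sqrt{t/d}$. By duality, it suffices to show that every tensor $Z$ whose entries have mean square $1$ has inner product at least $\sqrt t/2$ with a member of $\Phi^{\otimes k}$.

This is clear if some entry has modulus at least $\sqrt t/2$. Otherwise, at least a fraction $3/t$ of the entries have modulus at least $\frac12$. After changing the sign of $Z$ if necessary, the set $A\subseteq[r]^k$ of entries that are at least $\frac12$ has density at least $1/t$.

We now use the box argument of Erdős [1964]. Choose $i_1,j_1,\dots,i_k,j_k\in[r]$ independently and uniformly. By $k$ applications of Cauchy–Schwarz, $\prod_l\{i_l,j_l\}\subseteq A$ with probability at least $t^{-t}$. Some $i_l$ equals $j_l$ with probability at most $k/r<t^{-t}$. So $A$ contains a box with $t$ distinct points. The vector $\bigotimes_l(e_{i_l}+e_{j_l})/\sqrt2$ has inner product at least $\sqrt t/2$ with $Z$, which proves the claim.

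*Rounding.* Suppose $d\ge d_0:=10\log n$, and let $M$ be the Gram matrix of unit vectors $v_i\in\mathbb R^n$. Let $B$ be a $d\times n$ matrix of independent $\mathcal N(0,1/d)$ entries. Put $y_i=\frac\theta2Bv_i$ if $|Bv_i|\le2$, and $y_i=0$ otherwise. Since $\mathbb E|Bv_i|^4\le3$ and $\Pr(|Bv_i|>2)\le e^{-0.8d}$, Cauchy–Schwarz gives
$$\mathbb E\langle y_i,y_j\rangle=\tfrac{\theta^2}4(M_{ij}+\xi_{ij}),\qquad|\xi_{ij}|\le n^{-2}.$$
Round the $y_i$ independently and without bias to points of $\Phi^{\otimes k}$. This preserves the expected off-diagonal similarities.

The group contains $\pm I$. Random signs realize any off-diagonal entries whose absolute values sum, over $i<j$, to at most $1$: mix independent signs with distributions that tie a single pair. In particular, they realize the entries $-\theta^2\xi_{ij}/4$. An equal mixture of the two distributions expresses $M$ at contrast $\theta^2/8=t/(32d)$.

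*Parameters.* Take the largest $k$ with $d_0^{1/k}>kt^t$, and put $r=\lceil d_0^{1/k}\rceil$. Then $d_0\le d\le ed_0$ and $t=\Theta(\log d_0/(\log\log d_0)^2)$. ∎

### Theorem 6.1: extreme points

*Proof.* Planar configurations are approximated by cyclic groups. If the reflections generate a finite group, the elements $\gamma(v_i)$ attain $M$ by (2).

Conversely, suppose that $M\in\mathcal F_n$ is extreme, that $r\ge3$, and that the group $W$ generated by the $s_{v_i}$ is infinite. Extremality prevents the $v_i$ from lying in the union of two orthogonal proper subspaces, so $W$ is irreducible. An infinite irreducible group generated by reflections is dense in $O(r)$ [Eaton and Perlman, 1977].

The next step adapts Tsirelson's derivation of the Clifford relations. Regard hypervectors as elements of the group $G^D$. We then have finite groups $G_k$, normalized real positive definite class functions $\tau_k$, and elements $g_i\in G_k$ with $\tau_k(g_i^{-1}g_j)\to M_{ij}$.

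For sequences in the real group algebras, write $a\approx b$ if $\tau_k((a-b)^*(a-b))\to0$, where $g^*=g^{-1}$. This relation is preserved by adjoints, and by multiplication on either side by elements whose coefficients are bounded in $\ell^1$.

Assume that $v_1,\dots,v_r$ is a basis, and define $U(\sum_{i\le r}x_iv_i)=\sum_{i\le r}x_ig_i$. Then $\tau_k(U(x)^*U(y))\to\langle x,y\rangle$, and $U(v_j)\approx g_j$ for every $j$. The symmetric bilinear expression
$$U(x)^*U(y)+U(y)^*U(x)-2\langle x,y\rangle$$
is $\approx0$ when $x=y=v_j$. By extremality, it is $\approx0$ for all $x,y$.

Call a unit vector $x$ *realized* if $U(x)\approx g$ for some sequence of group elements $g$. If $x,y$ are realized by $g,h$, then
$$gh^{-1}g\approx U(x)\big(2\langle x,y\rangle-U(x)^*U(y)\big)\approx U(-s_xy).$$
Hence all vectors in $(W\cap SO(r))v_1$ are realized, and these are dense in the sphere. The Gram matrix of any six realized vectors belongs to $\mathcal F_6$. As $\mathcal F_6$ is closed, it contains every correlation matrix of rank $3$.

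A quadratic form that vanishes on an open spherical cap is zero. So there are six unit vectors in $\mathbb R^3$, with all inner products above $1-1/K$, whose Gram matrix $M'$ is extreme of rank $3$.

The matrices $(\operatorname{Re}\langle\psi_i,\psi_j\rangle)$ of six unit vectors satisfying condition 1 of Definition 2 form a compact subset of $\mathcal E_6$. By Lemma 5.2, its convex hull contains $\mathcal F_6$. Being extreme, $M'$ is itself such a matrix. But then all six $\psi_i$ are proportional, so $M'$ has rank at most $2$. This is a contradiction. ∎

### Statement 6.1: the threshold at six items

*Proof.* Extreme points satisfy $r(r+1)/2\le n$. For $n\le5$ they are all planar, so cyclic groups approximate every convex combination of them.

The displayed six vectors satisfy the extremality criterion. The reflections in $e_1$ and $(3e_1+4e_2)/5$ compose to a planar rotation of trace $-14/25$. This is not an algebraic integer, so the rotation has infinite order, and Theorem 6.1 applies. Adding vectors handles $n>6$. ∎

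### Statement 7.1: one-sided binding

*Proof.* Let $Z\in\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries. Let $Z^\uparrow$ be its increasing rearrangement, and put $w=\mathbb EZ^\uparrow$. The quantity $2\mathbb E|Z^\uparrow-w|^2$ is the expected squared 2-Wasserstein distance between two independent empirical measures of $m$ standard Gaussians. It tends to zero.

So for large $m$, the vector $u=w/|w|$ satisfies $\mathbb E|Z^\uparrow-u|^2\le\varepsilon^2/4$. Its entries sum to zero, which gives the mean-zero axiom. The remaining axioms are immediate.

Given $M$, draw jointly Gaussian copies $Z_1,\dots,Z_n$ of $Z$ with $\mathbb E\langle Z_i,Z_j\rangle=M_{ij}$. Write $Z_i=g_iZ_i^\uparrow$ with $g_i\in S_m$. By Cauchy–Schwarz, $|\mathbb E\langle g_iu,g_ju\rangle-M_{ij}|\le\varepsilon$. ∎

## B Proof of Theorem 5.1

Throughout, $0<\varepsilon\le1$ and $\eta=\varepsilon^2/2$. *Thin* means $K$-thin for an absolute constant $K$. A quantity is *quasi-polynomial* if it is at most $\exp(C\log_2^C(2/\varepsilon))$ for a constant $C$.

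We call condition 1 of Definition 2 *separation*. For condition 2, it suffices to show that $N(\Psi,O(\varepsilon))$ is quasi-polynomial. The *cap* at $\phi\in\Psi$ is $\{\psi\in\Psi:|\langle\phi,\psi\rangle|\ge\eta\}$.

We write $\mathbb T$ for the unit scalars, and give $\operatorname{End}(V)=V\otimes V^*$ the inner product $\tau(a^*b)$. A unitary group is then the orbit of the unit vector $I$, and all its caps are isometric to the cap at $I$.

### B.1 Covering tools

**Lemma B.1.** *For subsets of unit balls, the following hold.*

*(a) $N$ is subadditive over unions and is not increased by linear contractions. Moreover, $N(\{z\psi:|z|\le1,\ \psi\in\Psi\},3\varepsilon)\le9\varepsilon^{-2}N(\Psi,\varepsilon)$.*

*(b) $N(\Psi_1\otimes\dots\otimes\Psi_s,2s\varepsilon)\le\prod_jN(\Psi_j,\varepsilon)$.*

*(c) A family with $\|v_i\|_\rho>\varepsilon$, and $|\langle v_i,v_j\rangle|\le\eta$ for $i\ne j$, has at most $2/\varepsilon^2$ members.*

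*(d) If $\Psi$ consists of unit vectors and $\varepsilon'\ge\varepsilon$, then $N(\Psi,\varepsilon')\le1+2\varepsilon^{-2}\max_{\rm caps}N(\text{cap},\varepsilon')$.*

*Proof.* Centers can be moved into the set by doubling the radius. For (a), replace $\rho$ by $A^*\rho A$ for a contraction $A$, and use an $\varepsilon$-net of the disc. For (b), cover each factor using the corresponding partial trace of $\rho$, and replace one factor at a time.

For (c), a family of size $m$ satisfies
$$m\varepsilon^2<\operatorname{tr}\Big(\rho\sum_iv_iv_i^*\Big)\le\big\|(\langle v_i,v_j\rangle)\big\|_{\rm op}\le1+m\eta.$$
For (d), take a maximal family as in (c). Its caps, together with the ball at $0$, cover $\Psi$. ∎

Fix a product of unit vectors $\phi=\bigotimes_j\phi_j$. Say that $\psi$ is *supported on* $S$ if $\psi=\psi_S\otimes\bigotimes_{j\notin S}\phi_j$. Let $P_j$ project the $j$th factor onto $\phi_j$, and put $\Pi_J=\prod_{j\notin J}P_j$.

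**Lemma B.2.** *For every $\rho$ and $s\ge1$, there is a set $J$ with $|J|\le s^2/\varepsilon^2$ such that $\|\psi-\Pi_J\psi\|_\rho\le\varepsilon$ for all unit vectors $\psi$ supported on at most $s$ factors.*

*Proof.* Let $\Pi$ be the spectral projection of $\sum_j(I-P_j)$ for the interval $[0,s]$. The numbers $p_j=\operatorname{tr}(\rho\Pi(I-P_j))$ are nonnegative and sum to at most $s$. Put $J=\{j:p_j>\varepsilon^2/s\}$.

If $\psi$ is supported on $S$ with $|S|\le s$, then $\psi-\Pi_J\psi$ has norm at most $1$. It lies in the range of the projection
$$\Pi\Big(I-\prod_{j\in S\setminus J}P_j\Big)\preceq\sum_{j\in S\setminus J}\Pi(I-P_j).$$
Its squared $\rho$-norm is therefore at most $\sum_{j\in S\setminus J}p_j\le\varepsilon^2$. ∎

**Lemma B.3.** *For every $K$ there is a $K'$ such that the following hold for all $k$.*

*(a) A tensor product of $k$ sets, each $K$-thin, is $K'$-thin.*

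*(b) Let $\dim V\ge2$, and let $H\subseteq U(V)$ be a group that is $K$-thin in $\operatorname{End}(V)$. Then the group of operators $(h_1\otimes\dots\otimes h_k)\sigma$, with $h_j\in H$ and $\sigma\in S_k$, is $K'$-thin in $\operatorname{End}(V^{\otimes k})$.*

*Proof.* (a) Separation is inherited. Each member $\psi$ of the cap at $\phi$ is supported on a set $S$ of size at most $s=\lceil K\log(1/\eta)\rceil$. Given $\rho$, take $J$ from Lemma B.2. Then $\Pi_J\psi$ is a scalar of modulus at most $1$ times
$$\bigotimes_{j\in S\cap J}\psi_j\otimes\bigotimes_{j\notin S\cap J}\phi_j.$$
There are at most $(|J|+1)^s$ choices of $S\cap J$. For each, apply Lemma B.1(b) with radius $\varepsilon/(2s)$ in the factors. Parts (a) and (d) of that lemma finish the proof.

(b) The normalized trace of $(\bigotimes h_j)\sigma$ is a product over the cycles of $\sigma$. A fixed point $j$ contributes $\tau(h_j)$. A cycle of length $l\ge2$ contributes a factor of modulus at most $(\dim V)^{1-l}\le2^{-l/2}$. This gives separation. It also shows that members of the cap at $I$ are supported on at most $s=O_K(\log(2/\varepsilon))$ factors.

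Here $\Pi_J$ is the normalized partial trace over the factors outside $J$. Tracing out one factor gives an operator of the same form on the remaining factors, multiplied by $\tau(h_j)$ or by $1/\dim V$. The count in (a) therefore applies, with an extra factor $s!$ for the remaining permutation. ∎

### B.2 Orbits with large stabilizers

The next lemma is a covering version of the greedy sunflower argument.

**Lemma B.4.** *Let $f$ map a finite set $X$ to a Hilbert space. Suppose that certain subsets of $X$, called cells, have depths in $\{0,\dots,s\}$. The set $X$ is a cell of depth $0$, and cells of depth $s$ are singletons. Suppose that each cell $Y$ of depth $r<s$ has a vector $f_Y$ such that $F=f-f_Y$ satisfies the following for all $x\in Y$:*

- *$\|F(x)\|\le1$;*
- *the set $\{x\}\cup\{y\in Y:|\langle F(x),F(y)\rangle|>\eta\}$ is covered by $B$ cells of depth $r+1$.*

*Then $N(f(X),\varepsilon)\le(1+2B/\varepsilon^2)^s$.*

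*Proof.* Take a maximal family in $F(Y)$ as in Lemma B.1(c). Then $f(Y)$ is covered by the ball at $f_Y$ and the images of $2B/\varepsilon^2$ cells of depth $r+1$. Induct downward on the depth. ∎

In both applications below, $f$ is equivariant, $Y$ is an orbit of a subgroup, and $f_Y$ is the mean of $f$ on $Y$. Thus $\|F(x)\|^2=1-\|f_Y\|^2\le1$.

**Lemma B.5.** *Let $A_m$ act unitarily, and let $v$ be a unit vector fixed by the pointwise stabilizer of $s\ge1$ points. Then $N(A_mv,\varepsilon)\le(2s/\varepsilon)^{O(s)}$.*

*Proof.* The orbit has at most $m^s$ points, so assume $m\ge8s^2/\varepsilon^2$. Index the orbit by injective $s$-tuples. A cell of depth $r$ prescribes $r$ entries. Call two tuples in a cell *independent* if they share only the prescribed points.

The stabilizer of those points is transitive on independent pairs, so $\langle F(x),F(y)\rangle$ is constant on them. Its mean over all pairs is zero, and the fraction of dependent pairs is at most $s^2/(m-s)\le\varepsilon^2/7$. The constant therefore has modulus at most $\eta$. The tuples that are not independent of a given tuple are covered by $s^2$ cells of depth $r+1$. Apply Lemma B.4. ∎

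For classical groups, let $\Gamma$ be $SL$, $SU$, $Sp$ or $\Omega$ in dimension $m\ge20$ over $\mathbb F_q$. In odd orthogonal dimension we take $q$ odd, since the other case is symplectic. The natural module $V_0$ is defined over a field of size $Q\in\{q,q^2\}$.

In the last three cases, let $W=V_0$ with its form $\kappa$. For $SL$, let $W=V_0\oplus V_0^*$ with $\kappa((v,f),(v',f'))=f(v')+f'(v)$. In that case all subspaces, bases and maps are required to respect the two summands. An *embedding* is an injective linear map that preserves $\kappa$, and the quadratic form if there is one. We use two standard facts [Kleidman and Liebeck, 1990, Chapter 2].

**(W1)** A subspace of dimension $k$ lies in a nondegenerate subspace of dimension at most $2k$.

**(W2)** An embedding into $W$ of a subspace of dimension at most $m/4$ extends to an element of $\Gamma$. This is Witt's lemma, followed by an adjustment on the complement of a subspace given by (W1).

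We also need a count. Let $x:U\to W$ be an embedding with $\dim U=k$. Let $u_1,\dots,u_t$ complete a basis of a subspace $U_0$ to a basis of $U$. Let $W_i$ be the summand containing $x(u_i)$, so that $|W_i|=Q^m$.

**(W3)** The embeddings that agree with $x$ on $U_0$, viewed as tuples of images of the $u_i$, have density at least $Q^{-4k^2}$ in $\prod_iW_i$.

To prove this, take a nondegenerate $R\supseteq x(U)$ of dimension at most $2k$. The assignment $u_i\mapsto x(u_i)+w_i$ gives an embedding whenever the $w_i\in R^\perp\cap W_i$ span a totally singular subspace. This condition amounts to at most $t^2$ homogeneous quadratic equations over $\mathbb F_q$. By Warning's second theorem [Warning, 1935], a solvable system over $\mathbb F_q$ whose degrees sum to $e$ has solution density at least $q^{-e}$. The required density is thus at least $Q^{-2kt}q^{-2t^2}\ge Q^{-4k^2}$.

**Lemma B.6.** *Let $\Gamma$ act unitarily, and let $v$ be a unit vector fixed by the pointwise stabilizer of a subspace $U\subseteq W$ of dimension $s\ge1$. Then*
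$$N(\Gamma v,\varepsilon)\le Q^{O(s^3+s\log(2/\varepsilon))}.$$

*Proof.* The orbit has at most $Q^{ms}$ points, so assume $m\ge C(s^2+\log(2/\varepsilon))$ with $C$ large. By (W2), the orbit is indexed by the embeddings $U\to W$. A cell $Y$ of depth $r$ prescribes the restriction to an $r$-dimensional subspace $U_0$. View $Y$ inside $\mathcal W=\prod_iW_i$, and extend $F$ by zero to $\mathcal W$.

Call $x,y\in Y$ *independent* if $x(U)\cap y(U)=x(U_0)$. Otherwise $y(u)\in x(U)$ for some $u\notin U_0$. For fixed $x$, such $y$ are covered by $B=Q^{2s}$ cells of depth $r+1$, each of density at most $Q^{-m}$ in $\mathcal W$.

Let $\beta(x,y)$ be the array of values $\kappa(x(u_i),y(u_j))$, taken over the pairs $(i,j)$ for which $\kappa$ pairs $W_i$ and $W_j$ nontrivially. By (W2), any two independent pairs with the same array are related by an element of $\Gamma$ that preserves $Y$. Hence $\langle F(x),F(y)\rangle$ equals a constant $\alpha_b$ on the independent pairs with $\beta=b$. If such pairs exist, they have density at least $Q^{-16s^2}$ in $\mathcal W^2$, by (W3).

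A nontrivial additive character of the arrays has the form $e(b)=\zeta^{\operatorname{Tr}\sum a_{ij}b_{ij}}$ with $a\ne0$. The function $e(\beta(x,y))$ is a bicharacter of $\mathcal W$. Its left kernel is defined by the equations $\sum_ia_{ij}x(u_i)=0$, so it has index at least $Q^m$. By orthogonality of characters, as in Lindsey's lemma, the matrix of this bicharacter has norm at most $|\mathcal W|Q^{-m/2}$. Therefore
$$\Big|\mathbb E_{x,y\in\mathcal W}\langle F(x),F(y)\rangle\,e(\beta(x,y))\Big|\le Q^{-m/2}.$$
For the trivial character the left side is zero, since $F$ has mean zero. By Fourier inversion, the same bound holds with $\mathbf 1[\beta=b]$ in place of $e(\beta)$. Removing the dependent pairs gives
$$|\alpha_b|\le Q^{16s^2}\big(Q^{-m/2}+Q^{2s-m}\big)\le\eta.$$
Apply Lemma B.4. ∎

### B.3 The building blocks

**Lemma B.7.** *Let $\mathbb T\subseteq E\subseteq U(V)$ be an irreducible group such that $E/\mathbb T$ is a finite elementary Abelian $p$-group. The unit joint eigenvectors of the maximal Abelian subgroups of $E$ form a thin set.*

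*Proof.* Commutation defines a nondegenerate alternating form on $E/\mathbb T$. A symplectic basis identifies $V$ with the functions on $\mathbb F_p^r$. It identifies $E$ with the group generated by scalars, translations $X^x$, and multiplications $Z^z$ by $\omega^{z\cdot y}$, where $\omega=e^{2\pi i/p}$. We may arrange that any given member $\phi$ of our set is the point mass at $0$.

Let $\psi$ be a unit joint eigenvector of a maximal Abelian subgroup $A$, with $\psi(0)\ne0$. Put $U=\{x:X^xZ^z\in A\text{ for some }z\}$. By maximality, $Z^z\in A$ for all $z\in U^\perp$, so $\psi$ vanishes outside $U$. Each $x\in U$ gives a relation
$$\psi(y+x)=\alpha\,\omega^{z\cdot y}\psi(y)\quad\text{for all }y,\qquad|\alpha|=1. \tag{4}$$
Hence $|\langle\phi,\psi\rangle|=|U|^{-1/2}$, which proves separation. In the cap at $\phi$ we have $|U|\le\eta^{-2}$ and $\dim U\le k:=2\log_2(1/\eta)$.

Given $\rho$, put $J=\{x:\rho_{xx}>\varepsilon^2\eta^2\}$ and $U'=\operatorname{span}(U\cap J)$. Then $|J|\le(\varepsilon\eta)^{-2}$, and
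$$\|\psi-\psi\mathbf 1_{U'}\|_\rho^2\le\sum_{x\in U\setminus J}\rho_{xx}\le\varepsilon^2.$$
There are at most $(|J|+1)^k$ choices of $U'$. For each basis vector $x$ of $U'$, there are at most $p|U'|\le\eta^{-4}$ possibilities for the restriction of (4) to $U'$, because iterating it $p$ times determines $\alpha^p$. These relations determine $\psi\mathbf 1_{U'}$ up to a scalar. Apply Lemma B.1(a) and (d). ∎

For the next three lemmas, $L\subseteq U(V)$ is a finite irreducible quasisimple group, $T=L/Z(L)$, and $\widehat L$ is the normalizer of $L$ in $U(V)$. We record two observations about an element $g\in\widehat L$.

First, if $g$ centralizes a perfect subgroup of $T$, then it commutes with the preimage of that subgroup in $L$. Indeed, commutation with $g$ defines a homomorphism from the subgroup to $Z(L)$, which must be trivial. In particular, $\widehat L/\mathbb T$ embeds in $\operatorname{Aut}(T)$.

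Second, averaging conjugates over a subgroup $H\le L$ is an orthogonal projection of $\operatorname{End}(V)$ that fixes $I$. Hence
$$|\tau(g)|^2\le\mathbb E_{h\in H}\,\tau(g^{-1}hgh^{-1}). \tag{5}$$

Any fixed finite list of groups $T$ can be ignored. Each has finitely many irreducible projective representations, and in each of them $\widehat L$ is a finite union of circles, hence thin.

**Lemma B.8.** *If $T$ is of Lie type, then $\widehat L$ is thin in $\operatorname{End}(V)$.*

*Proof.* Let $q$ be the field parameter. Outside a finite list of groups, the following hold with an absolute constant $c>0$.

- For $g\in L\setminus Z(L)$, we have $|\tau(g)|\le q^{-c}$ [Gluck, 1995].
- If $T$ is classical, then $|\tau(g)|\le q^{-c\sqrt{\operatorname{supp}(g)}}$ for $g\in L$ [Larsen et al., 2011, Theorem 1.2.1; see Larsen and Tiep, 2024, for a stronger bound]. Here $\operatorname{supp}(g)$ is the codimension of the largest eigenspace of a corresponding matrix on the natural module, over the algebraic closure.
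- Proper subgroups of $T$ have index at least $q^c$ [Landazuri and Seitz, 1974].
- We have $|\operatorname{Out}(T)|\le q^{1/c}$ [Kleidman and Liebeck, 1990, Section 5.1].

Let $g\in\widehat L$ be nonscalar. Its centralizer in $T$ has index $i\ge\max(2,q^c)$. By (5) with $H=L$,
$$|\tau(g)|^2\le\frac1i+\Big(1-\frac1i\Big)q^{-c}\le\min\Big(\frac{1+2^{-c}}2,\ 2q^{-c}\Big).$$
This proves separation. If $2q^{-c}<\eta^2$, every cap is a single circle and we are done.

So assume $q\le(2/\varepsilon)^{O(1)}$. Then $\widehat L$ is a union of quasi-polynomially many isometric copies of $\mathbb TL$. By Lemma B.1, it suffices to cover the cap at $I$ in $L$.

Put $s=\lceil C\log^2(2/\varepsilon)\rceil$ with $C$ large. If $T$ is exceptional, or classical of dimension $m\le100s$, then $|T|$ is quasi-polynomial. Otherwise write $T=\Gamma/Z(\Gamma)$. Let $g$ be in the cap, and let $\tilde g\in\Gamma$ have the same image in $T$. Then $\operatorname{supp}(\tilde g)\le s$. The eigenvalue $\lambda$ of its largest eigenspace is unique, so it is Galois invariant and lies in the field of $V_0$.

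Let $E\subseteq W$ be this eigenspace, together with the $\lambda^{-1}$-eigenspace in $V_0^*$ in the linear case. By (W1), there is a nondegenerate $U\supseteq E^\perp$ of dimension at most $4s$. The element $\tilde g$ preserves $U$ and is scalar on each summand of $U^\perp$. So it commutes with the pointwise stabilizer of $U$. That stabilizer is the group of the same kind on $U^\perp$, and is perfect.

By the first observation, this stabilizer fixes $g$ in the conjugation action of $\Gamma$ on $\operatorname{End}(V)$. Lemma B.6 now shows that the conjugacy class of $g$ has a quasi-polynomial covering number.

By (W2), the class of $\tilde g$ is determined by $\lambda$, the form on a basis of $U$, and the matrix of $\tilde g|_U$. So, up to scalars, the cap contains only $Q^{O(s^2)}$ classes. ∎

**Lemma B.9.** *If $L$ is the double cover of $A_m$, then $\widehat L$ is thin in $\operatorname{End}(V)$.*

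*Proof.* We may take $m$ large, so that $\operatorname{Aut}(A_m)=S_m$. In the double cover, lifts of even permutations with disjoint supports commute, and the Klein four-group on four points lifts to the quaternion group [Hoffman and Humphreys, 1992].

Let $g\in\widehat L$ induce a permutation $\sigma$ that moves $s$ points. Taking alternate points in its cycles, choose a set $Y$ with $|Y|\ge s/3$ and $Y\cap\sigma^{-1}Y=\varnothing$. Choose $k=\lfloor s/12\rfloor$ disjoint four-point subsets of $Y$, and let $H$ be the preimage of the product of their Klein groups.

Each noncentral $h\in H$ anticommutes with some $h'\in H$, while $g^{-1}hg$ commutes with $h'$. Thus $\tau(g^{-1}hgh^{-1})=0$, and (5) gives
$$|\tau(g)|\le2^{-\lfloor s/12\rfloor}. \tag{6}$$

If $0<s<12$, let $H$ instead be the double cover of $A_{12}$ on twelve points containing the support of $\sigma$. The commutators in (5) lie in $H$, and at least half of them are noncentral. The restriction $\tau|_H$ is an average of normalized faithful irreducible characters of this fixed group. So its modulus is bounded away from $1$ off the center. Together with (6), this proves separation.

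By (6), members of the cap at $I$ move at most $s=O(\log(2/\varepsilon))$ points. If $m<s+5$, then $m!$ is quasi-polynomial. Otherwise the first observation shows that each member is fixed under conjugation by a subgroup $A_{m-s}$. Up to scalars, the members form at most $s!$ orbits under $A_m$. Apply Lemmas B.5 and B.1. ∎

**Lemma B.10.** *If $L=A_m$ with $m$ large, then $\widehat L$ has a thin orbit in $V$.*

*Proof.* We use the standard theory of the Specht modules $S^\lambda$ [Fulton and Harris, 1991, Lectures 4 and 5]. Either $V$ is the restriction of some $S^\lambda$ and $\widehat L=\mathbb TS_m$, or $V$ is one half of a self-conjugate $S^\lambda$ and $\widehat L=\mathbb TA_m$.

*Polytabloids.* Let $P$ range over the partitions of $[m]$ whose block sizes are the column lengths of $\lambda$. A labeling of $[m]$ is *$P$-proper* if it maps each block $B$ bijectively onto $\{1,\dots,|B|\}$. Put
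$$e_P=\bigotimes_{B\in P}a_B\in(\mathbb C^m)^{\otimes m},$$
where $a_B$ is the normalized antisymmetrization of $e_1\otimes\dots\otimes e_{|B|}$, placed on the positions in $B$. These are the normalized polytabloids. They are defined up to sign, are permuted by $S_m$, and span $S^\lambda$.

The nonzero coordinates of $e_P$ have equal modulus and are indexed by the $P$-proper labelings. Therefore
$$|\langle e_P,e_{P'}\rangle|\le\Pr(\text{a uniform }P\text{-proper labeling is }P'\text{-proper}). \tag{7}$$

The *pieces* of a block $B\in P$ are its nonempty intersections with blocks of $P'$. Call $B$ *split* if it has $l\ge2$ pieces. Once the labels outside $B$ are fixed, $P'$-properness determines the label set of each piece. So (7) is at most $1/\mu_B$, where $\mu_B$ is the multinomial coefficient of the piece sizes. For a split block, $\mu_B\ge\max(|B|,2^{l-1})$. If $P\ne P'$, some block is split, and hence
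$$|\langle e_P,e_{P'}\rangle|\le\tfrac12. \tag{8}$$

*Structure of a cap.* Suppose $|\langle e_P,e_{P'}\rangle|\ge\eta$, and put $b=1+\lceil\log_2(1/\eta)\rceil$. Every split block of either partition has $\mu_B\le1/\eta$, size at most $1/\eta$, and at most $b$ pieces.

Consider $k$ split blocks of $P$, no two of which meet a common block of $P'$. Conditioning on all labels outside their union bounds (7) by $2^{-k}$, so $k\le b$. Each block of $P$ shares a block of $P'$ with at most $b^2$ blocks of $P$, itself included. Greedy selection shows that $P$ has at most $b^3$ split blocks. The same holds for $P'$.

Call a block of $P$ *changed* if it is not a block of $P'$. A changed block is either split or contained in a split block of $P'$. So there are at most $s=2b^4$ changed blocks, each of size at most $1/\eta$. Relative to the product vector $e_P$, the vector $e_{P'}$ is supported on these blocks.

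*Covering a cap.* Given $\rho$, take the set of blocks $J$ from Lemma B.2. Number the changed blocks and their pieces, and record:

- the size of each piece and the number of its changed block;
- which pieces lie in a common block of $P'$;
- for each changed block that belongs to $J$, its identity and its actual pieces.

There are at most $sb$ pieces. A changed block can be cut into pieces of the recorded sizes in at most $1/\eta$ ways. So the number of records is quasi-polynomial.

If $P'$ and $P''$ have the same record, then $P''=\sigma P'$ for a permutation $\sigma$ that fixes the blocks in $J$ pointwise and permutes the other blocks of $P$. Such a permutation satisfies $\Pi_J\sigma=\pm\Pi_J$. The record therefore determines $\Pi_Je_{P'}$ up to sign. Lemmas B.1 and B.2 show that $\mathbb T\{e_P\}$ is thin. This settles the case in which $V$ extends to $S_m$.

*Self-conjugate shapes.* There is a unitary involution $\Theta$ of $S^\lambda$ with $\Theta\sigma=\operatorname{sgn}(\sigma)\sigma\Theta$, and we may take $V$ to be its $+1$ eigenspace. On $S^\lambda$, the antisymmetrizer $A$ over the blocks of $P$ is the projection onto $e_P$. The symmetrizer $S$ over the blocks of $P'$ is the projection onto $\Theta e_{P'}$.

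If a block of $P$ and a block of $P'$ share two points, then $AS=0$. Otherwise the two partitions are the columns and rows of a tableau of shape $\lambda$. In that case, the formula for the square of a Young symmetrizer and the hook length formula give
$$|\langle e_P,\Theta e_{P'}\rangle|^2=\prod_{\text{boxes}}\frac{a+l+1}{(a+1)(l+1)}\le\frac{2\lambda_1-1}{\lambda_1^2}\le\frac2{\sqrt m},$$
where $a$ and $l$ are the arm and leg lengths.

The vectors $u_P=(e_P+\Theta e_P)/\sqrt2$ are thus unit vectors in $V$, permuted up to sign by $A_m$. By (8), $|\langle u_P,u_{P'}\rangle|\le\frac34$ for $P\ne P'$ and $m\ge1024$. Each $u_P$ is $\sqrt2$ times the projection of $e_P$ onto $V$, so the covering bound passes to these vectors. ∎

### B.4 Assembling the orbit

*Proof of Theorem 5.1.* Replace $G$ by $\mathbb T\pi(G)$. Thus $G\subseteq U(V)$ is irreducible, contains $\mathbb T$, and is finite modulo $\mathbb T$. The case $\dim V=1$ is trivial.

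*Step 1: every nonscalar normal subgroup is irreducible.* Let $E/\mathbb T$ be a minimal normal subgroup of $G/\mathbb T$. If it is elementary Abelian, then $G$ preserves the thin set of Lemma B.7, and we take $u$ in that set.

Otherwise $E/\mathbb T=T_1\times\dots\times T_k$, where the $T_i$ are non-Abelian simple groups permuted transitively by $G$. The derived subgroups $L_i$ of their preimages are finite and quasisimple. Being perfect and commuting modulo scalars, they commute. Since $E$ is irreducible, $V=V_1\otimes\dots\otimes V_k$ with $L_i$ irreducible on $V_i$.

Use conjugation in $G$ to identify all the pairs $(L_i,V_i)$ unitarily with one pair $(L,V_1)$. After composition with a permutation of the factors, each $g\in G$ normalizes every $L_i$, and hence every algebra $\operatorname{End}(V_i)$. Therefore
$$g=(g_1\otimes\dots\otimes g_k)\sigma,\qquad g_i\in\widehat L,\quad\sigma\in S_k.$$

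By the classification of finite simple groups and Lemmas B.8–B.10, one of two cases holds.

- The group $\widehat L$ is thin in $\operatorname{End}(V_1)$. Take $u=I\in V\otimes V^*$ and apply Lemma B.3(b).
- The group $\widehat L$ has a thin orbit $\widehat Lu_1$ in $V_1$. Take $u=u_1^{\otimes k}$, which every $\sigma$ fixes, and apply Lemma B.3(a).

*Step 2: $G$ is primitive.* This means that $G$ permutes the summands of no nontrivial direct sum decomposition of $V$. Suppose that a nonscalar normal subgroup is reducible. By Clifford's theorem and primitivity, it has a single isotypic component. So $V=V_1\otimes V_2$, where the subgroup generates $\operatorname{End}(V_1)\otimes I$ and both dimensions exceed $1$.

Every $g\in G$ normalizes this algebra. Hence $g=g_1\otimes g_2$, with unitary factors that are unique up to scalars. The groups $G_1,G_2$ formed by these factors are finite modulo $\mathbb T$. They are irreducible and primitive, since a decomposition for either would give one for $G$.

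Repeating this, we obtain $V=\bigotimes_jV_j$ and $G\subseteq\bigotimes_jG_j$, where every $G_j$ falls under Step 1. Take the tensor product of the resulting vectors. A single application of Lemma B.3(a) shows that its orbit is thin.

*Step 3: the general case.* Choose a decomposition $V=\bigoplus_iV_i$ permuted by $G$, with $\dim V_1$ minimal. The summands are orthogonal and are permuted transitively, and the stabilizer $H$ of $V_1$ acts primitively on it [Green, 2020, Section 2]. Take $u\in V_1\otimes V'$ from Step 2, applied to $H$.

The orbit $Gu$ is a union of mutually orthogonal unitary images of $Hu$. It is therefore separated, and each of its caps lies in one of these images. Lemma B.1(d) completes the proof. ∎
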